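# High-Probability Generalization at the Rate $1/\sqrt{mn}$ without Convexity or Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability analyses of decentralized SGD (D-SGD) aim at the rate $1/\sqrt{mn}$, for $m$ workers with $n$ examples each. For non-convex losses, stability bounds grow exponentially with training time, and the best published dimension-free rate for the population gradient is $(mn)^{-1/3}$. We show that $1/\sqrt{mn}$ is attainable, up to logarithms, for every differentiable Lipschitz loss in every dimension, at a price that depends only on the data. Given the distribution of the unlabeled inputs, the price is a factor $\log^{1/4}|\mathcal Y|$, where $\mathcal Y$ is the label set. With no unlabeled data it is $p^{1/4}$, where $p$ is the number of bits in one example. The first statement extends to a general principle: finding a local optimum takes essentially no more labels than verifying one. Without the input distribution this principle fails by a polynomial factor. Finally, D-SGD trained on audited pseudo-labels attains the rate at every local model of a time-varying network.

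## 1 Introduction

Suppose that $m$ workers hold $N=mn$ examples in total. For a non-convex loss, the natural target is a model at which the gradient of the population risk $R$ is small. Wang et al. (2026) ask whether D-SGD generalizes at the rate $1/\sqrt N$ with high probability. In the non-convex case they write

$$\|\nabla R(w)\|\le\|\nabla R(w)-\nabla R_S(w)\|+\|\nabla R_S(w)\|,$$

where $R_S$ is the empirical risk, and control the first term by pointwise uniform stability. After $T$ steps of size $\eta$ on a $\beta$-smooth loss, their stability bound is at least of order $(1+\beta\eta)^T/N$. Their bound on the second term is at least of order $(\eta T)^{-1/2}$. Together these certify nothing better than $(\log N)^{-1/2}$.

Changing the algorithm has not closed the gap. Uniform convergence gives $\sqrt{d/N}$ in dimension $d$, which is vacuous for large models. Variance reduction gives $N^{-1/3}$, which is optimal in the stochastic oracle model (Fang et al., 2018; Arjevani et al., 2023). Foster et al. (2019) asked what can be done when the examples may be reused freely. We study the following question.

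> *Can non-convex learning reach the rate $1/\sqrt{mn}$ with high probability, whatever the size of the model and however unstable its training?*

It can, under an assumption on the data that places no restriction on the model.

| Method | Requirement | Bound on $\lVert\nabla R\rVert$, up to logarithms |
|---|---|---|
| Stability of D-SGD (Wang et al., 2026) | smooth loss | no polynomial rate |
| Uniform convergence (Mei et al., 2018) | smooth loss, bounded domain | $\sqrt{d/N}$ |
| SPIDER (Fang et al., 2018) | smooth loss | $N^{-1/3}$ |
| Corollary 4(i) | unlabeled inputs, finitely many labels | $N^{-1/2}$ |
| Corollary 4(ii) | $p$-bit examples | $p^{1/4}N^{-1/2}$ |

*Table 1: Guarantees for non-convex Lipschitz losses.*

### 1.1 Difference and Technical Challenges

Our labeled examples never enter a gradient step. The model is trained on pseudo-labels, and the true labels only *audit* it. An audit checks whether the pseudo-labels give the right gradient at the current model, and corrects them if not. An entropy argument bounds the number of corrections by $\tilde O(\epsilon^{-2})$, however the training behaves.

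The difficulty is that audits are adaptive. Using fresh examples for each costs $\epsilon^{-4}$ labels, and the usual reduction to differential privacy costs $\epsilon^{-3}$. Both methods work by preventing overfitting. We allow overfitting and repair it. The sample is split into a chain of $O(\log N)$ folds, and neighboring folds reweight their examples whenever they disagree. A potential function shows that the bound on the number of disagreements halves along the chain, so the last fold is never overfitted.

### 1.2 Contributions

- We attain the rate $\sqrt{\log(1/\delta)/N}$ for the population gradient, up to a power of $\log N$, with no dependence on dimension, smoothness or training time (Theorem 3, Corollary 4). This is optimal up to that factor (Proposition 8). For smooth losses, $\tilde O(\epsilon^{-2})$ labels and $\tilde O(\epsilon^{-3})$ unlabeled inputs suffice (Theorem 5).
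- We extend the result to arbitrary adaptively chosen function classes (Theorem 6). This gives second-order stationary points, and local optima for any neighborhood structure (Corollary 7). Without the input distribution, no learner beats $N^{-1/3}$ for the latter (Theorem 9).
- We prove the rate for every local model of audited D-SGD, with a bound that does not depend on the topology (Theorem 10).

## 2 Related Work

### 2.1 Stability and Generalization of D-SGD and Non-convex Learning

The stability analysis of Hardt et al. (2016) was carried over to D-SGD by Richards and Rebeschini (2020), Sun et al. (2021) and Le Bars et al. (2024). Wang et al. (2026) give high-probability versions, using the pointwise stability of Fan and Lei (2024). Nguyen-Cung and Nguyen (2026) remove the $\log N$ factor from the underlying tail bound for uniform stability. All these results require a stable algorithm.

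Foster et al. (2018) obtain dimension-free gradient bounds for structured models such as generalized linear ones. For general smooth losses, Chen et al. (2026) prove an $\epsilon^{-3}$ lower bound that allows sample reuse. It counts oracle calls, whereas we count labels.

### 2.2 High-probability Bounds under Adaptive Data Reuse

Dwork et al. (2015) introduced the reusable holdout and the counting of transcripts that we use in Appendix B. With the transfer theorem of Bassily et al. (2016), a holdout of size $\tilde O(\sqrt B/\alpha^2)$ survives $B$ rejections at accuracy $\alpha$. Our Lemma 1 needs $\tilde O(\alpha^{-2}+\sqrt B/\alpha)$. This is consistent with the lower bounds of Lyu and Talwar (2025), which also require answers to be close to the empirical means.

Correcting a synthetic distribution after a failed test is the idea of private multiplicative weights (Hardt and Rothblum, 2010). Ullman (2015) extended it to convex minimization. Closest to our setting, Ghazi et al. (2024) use it for vector queries with public features and private labels. Predictors built by auditing also appear in multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability (Dwork et al., 2021). Combining these ideas with the known transfer theorem gives the rate $N^{-1/3}$.

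## 3 Preliminaries

The sample $S$ consists of $N=mn\ge3$ independent examples $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$ from a distribution $\mathcal D$ with input marginal $\mathcal D_X$. Write $\mathcal D(g)=\mathbb E_{z\sim\mathcal D}\,g(z)$ and $R(w)=\mathcal D(f(w;\cdot))$ for $w\in\mathbb R^d$. Throughout, $\delta\in(0,1/2]$, the letters $C,c$ denote universal constants, and all maps are assumed measurable.

**Definition (Labeler).** A labeler is a conditional distribution $h(dy\mid x)$. We write $\mathcal D_h$ for the law of $(x,y)$ when $x\sim\mathcal D_X$ and $y\sim h(\cdot\mid x)$, and put $R_h(w)=\mathcal D_h(f(w;\cdot))$.

A mechanism holding $S$ receives requests from an *analyst*. The analyst may be randomized and may know $\mathcal D$, but learns about $S$ only through the replies. We call such requests *adaptive*. An *auditor* is a mechanism that maintains a labeler and replies to each request with the labeler's updated value.

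The following lemma takes the place of the link between stability and generalization.

**Lemma 1 (Self-repairing holdout).** *Let $\alpha\in(0,1/2]$, let $1\le B\le T$ be integers, and put $J=\lceil\log_2B\rceil+2$. Suppose that*

$$N\ge C\log\frac{2T}{\delta}\left(\frac{J^3}{\alpha^2}+\frac{J^2}{\alpha}\sqrt{B\log\frac{J}{\alpha\delta}}\right).\tag{1}$$

*There is a mechanism that passes or rejects adaptive queries $q:\mathcal Z\to[-1,1]$, with the following guarantee. With probability at least $1-\delta$, it keeps replying until there have been $T$ queries or $B$ rejections, every passed query has $\mathcal D(q)\le\alpha$, and every rejected query has $\mathcal D(q)\ge-\alpha$.*

The mechanism touches the data only through scalar sums, to which each worker contributes one number.

### 3.1 Decentralized SGD

We use the update of Lian et al. (2017), with doubly stochastic gossip matrices $P^t$.

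**Algorithm 1 (Audited D-SGD).** Start all workers at $w^1(i)=0$. Fix a step size $\eta$ and an audit period $\nu$. For $t=1,\dots,T$:

1. If $\nu$ divides $t-1$, submit $w^t(1)$ to the auditor of Theorem 2 and receive a labeler $h$.
2. Each worker $i$ draws a fresh unlabeled input $x\sim\mathcal D_X$ and a pseudo-label $y\sim h(\cdot\mid x)$.
3. Each worker sets $w^{t+1}(i)=\sum_lP^t_{il}w^t(l)-\eta\nabla f(w^t(i);x,y)$.

## 4 High-probability Bounds

**Assumption 1 ($L$-Lipschitz).** The loss is nonnegative and continuously differentiable in $w$, with $\|\nabla f(w;z)\|\le L$ and $f(0;z)\le\Delta$.

**Assumption 2 (Label entropy).** We know a labeler $h_0$ and a number $\kappa\ge1$ such that $\mathrm{KL}(\mathcal D\,\|\,\mathcal D_{h_0})\le\kappa$.

**Assumption 3 ($\beta$-Smooth).** Each $\nabla f(\cdot;z)$ is $\beta$-Lipschitz.

**Remark.** If $\mathcal Y$ is finite, the uniform labeler satisfies Assumption 2 for *every* $\mathcal D$, with $\kappa=\max\{1,\log|\mathcal Y|\}$.

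**Remark.** These assumptions do not imply uniform convergence of gradients. Let $(x,y)$ be uniform on $[N^3]\times\{\pm1\}$, and let

$$f(v,b;x,y)=\sqrt{1+(v_x-y)^2+b^2}-b/2.$$

With high probability the sampled inputs are distinct. Every stationary point of $R_S$ then has $b=1/\sqrt3$, and there $\partial_bR\le\frac14+\frac1{2\sqrt7}-\frac12<-0.06$.

### 4.1 Gradients

**Theorem 2 (Auditing gradients).** *Under Assumptions 1 and 2, there is an auditor that answers adaptive models $w_1,\dots,w_T$ with labelers $h_1,\dots,h_T$ such that, with probability at least $1-\delta$,*

$$\max_{t\le T}\|\nabla R(w_t)-\nabla R_{h_t}(w_t)\|\le\epsilon(T,\delta):=\frac{CL\kappa^{1/4}\log^2N\,\log^{3/4}(NT/\delta)}{\sqrt N}.$$

*The labeler changes at most $N^2$ times. The auditor does not use $\mathcal D_X$.*

A *training rule* is any map $\mathcal T$ from labelers to models. It may be randomized and may use $\mathcal D_X$, but not $S$.

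**Theorem 3 (Every training rule can be made to generalize).** *Under Assumptions 1 and 2, for every training rule $\mathcal T$ one can compute from $S$ a labeler $\hat h$ and a model $\hat w=\mathcal T(\hat h)$ such that, with probability at least $1-\delta$,*

$$\|\nabla R(\hat w)-\nabla R_{\hat h}(\hat w)\|\le\epsilon_*:=CL\kappa^{1/4}\log^3N\,\sqrt{\frac{\log(2/\delta)}{N}}.$$

**Corollary 4.** *Under Assumptions 1 and 2, a learner that knows $\mathcal D_X$ can achieve $\|\nabla R(\hat w)\|\le2\epsilon_*$ with probability at least $1-\delta$. In particular:*

1. *(i) If $\mathcal Y$ is finite, the rate is $\tilde O\big(L\log^{1/4}|\mathcal Y|\sqrt{\log(1/\delta)/N}\big)$.*
2. *(ii) If examples are strings of $p$ bits, the rate is $\tilde O\big(Lp^{1/4}\sqrt{\log(1/\delta)/N}\big)$, with no unlabeled data and no knowledge of $\mathcal D$.*
3. *(iii) If $R(w)-\inf R\le\|\nabla R(w)\|^2/(4\gamma)$ for all $w$, the excess risk is $\tilde O\big(L^2\sqrt\kappa\log(1/\delta)/(\gamma N)\big)$.*

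**Remark.** Theorems 2 and 3 use only that $\nabla f$ is a bounded vector field. They therefore also apply to the gradient operators of min-max problems and games.

For smooth losses, finitely many unlabeled inputs can replace knowledge of $\mathcal D_X$.

**Theorem 5.** *Let Assumptions 1–3 hold. Put $T=\lceil\beta\Delta N/L^2\rceil+1$ and $\epsilon=\epsilon(T,\delta/2)$. There is a first-order method that uses $S$ and*

$$\tilde O\big((L\beta\Delta+\kappa L^3)/\epsilon^3\big)$$

*unlabeled inputs, and achieves $\|\nabla R(\hat w)\|\le6\epsilon$ with probability at least $1-\delta$.*

**Remark.** This matches the $\epsilon^{-3}$ examples used by SPIDER, but only an $\tilde O(\epsilon)$ fraction of them need labels. For finite $\mathcal Y$, the number of gradient evaluations is polynomial in $N$, $|\mathcal Y|$, $\beta\Delta/L^2$ and $\log(1/\delta)$.

### 4.2 Local Optima

A class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ has *complexity at most* $V\ge1$ if

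$$\mathbb E\sup_{g\in\mathcal F}\Big|\sum_{i=1}^s\sigma_ig(z_i)\Big|\le\sqrt{Vs}$$

for all $s$ and $z_1,\dots,z_s$, where the $\sigma_i$ are independent uniform signs. On a class fixed in advance, $N$ examples estimate all means to accuracy of order $\sqrt{V/N}$. Nearly the same holds for adaptive classes.

**Theorem 6 (Auditing function classes).** *Let $\mathcal Y$ be finite and $\mathcal D_X$ known. There is an auditor that answers adaptive classes $\mathcal F_1,\dots,\mathcal F_T$ of complexity at most $V$ with labelers such that, with probability at least $1-\delta$,*

$$\max_{t\le T}\sup_{g\in\mathcal F_t}|\mathcal D(g)-\mathcal D_{h_t}(g)|\le C\sqrt{\frac VN}\,\log^5\frac{NT|\mathcal Y|}{\delta}.$$

*The labeler changes at most $N^3$ times.*

**Corollary 7.** *Let $\mathcal Y$ be finite and $\mathcal D_X$ known, and put $\rho=CN^{-1/2}\log^5(N|\mathcal Y|/\delta)$. Each of the following can be achieved with probability at least $1-\delta$.*

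*(i) Let $f$ take values in $[0,1]$ on an arbitrary set of models. Give each model $w$ a neighborhood $\mathcal N(w)\ni w$ such that $\{f(w';\cdot):w'\in\mathcal N(w)\}$ has complexity at most $V$. Then*

$$R(\hat w)\le\inf_{w'\in\mathcal N(\hat w)}R(w')+\rho\sqrt V.$$

*(ii) Let Assumptions 1 and 3 hold, with $f$ twice continuously differentiable. Then*

$$\|\nabla R(\hat w)\|\le L\rho\sqrt{\log 3d},\qquad\nabla^2R(\hat w)\succeq-\beta\rho\sqrt{\log3d}\;I.$$

**Remark.** In (i), the whole model class may be unlearnable. For instance, $\mathcal N(w)$ may consist of all networks obtained from $w$ by retraining one layer.

### 4.3 Lower Bounds

**Proposition 8.** *Let $0<\log(1/(4\delta))\le3N/4$. There is a smooth convex loss on $\mathbb R$ satisfying Assumption 1, with $|\mathcal X|=1$ and $|\mathcal Y|=2$, for which the following holds. For every learner there is a distribution such that, with probability at least $\delta$,*

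$$|R'(\hat w)|\ge\frac L2\sqrt{\frac{\log(1/(4\delta))}{3N}}.$$

**Theorem 9 (The input distribution is needed).** *For every large $N$ there are a loss and neighborhoods as in Corollary 7(i), with $V\le C\log N$, for which the following holds. For every learner that sees only $S$, there is a distribution such that, with probability at least $1/2$,*

$$R(\hat w)\ge\inf_{w'\in\mathcal N(\hat w)}R(w')+cN^{-1/3}.$$

## 5 Local Model

We return to Algorithm 1. Let $\Gamma\ge1$ satisfy

$$\sum_{s=1}^t\Big\|P^t\cdots P^{s+1}-\tfrac1m\mathbf 1\mathbf 1^\top\Big\|_{\rm op}\le\Gamma\quad\text{for all }t,$$

where the empty product is the identity. For a fixed symmetric gossip matrix with spectral gap $1-\lambda$, one can take $\Gamma=1/(1-\lambda)$. Rounds without communication are allowed.

**Theorem 10.** *Let Assumptions 1–3 hold, and put $K=\lceil N^2(\beta\Delta/L^2+\log(2/\delta))\rceil$. Run Algorithm 1 with*

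$$\eta=\frac1{\beta N\Gamma},\qquad T=\lceil\Gamma K\rceil,\qquad\nu=\lceil\Gamma\sqrt N\rceil.$$

*With probability at least $1-\delta$, simultaneously for all workers $i$,*

$$\Big(\frac1T\sum_{t=1}^T\|\nabla R(w^t(i))\|^2\Big)^{1/2}\le3\,\epsilon(K,\delta/2)=\tilde O\Big(\frac{L\kappa^{1/4}}{\sqrt{mn}}\Big).$$

**Remark.** The topology affects the number of gossip rounds and unlabeled inputs. It affects neither the error nor the number of audits, which is at most $K$. Every local model benefits from all $mn$ labels, whereas the local generalization bound of Wang et al. (2026) contains a term of order $1/\sqrt n$.

## 6 Concluding Remarks

Neither convexity nor stability is needed for the rate $1/\sqrt{mn}$. It suffices that the unknown part of an example has bounded entropy.

*Limitations.*

**Algorithm.** The results concern training on audited pseudo-labels, not plain D-SGD on $S$. Audits require broadcasts and network-wide scalar sums. Corollaries 4(ii) and 7 are statistical statements, and their learners may take exponential time.

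**Sharpness.** We have not optimized the logarithms. We do not claim that the factor $\kappa^{1/4}$ or the number of unlabeled inputs is optimal. Theorem 9 concerns general neighborhoods and makes no claim about gradients.

## Appendix A: Technical Tools

A randomized map is $(\varepsilon,\delta_0)$-*private* if replacing one example changes the probability $\pi$ of any output event to at most $e^\varepsilon\pi+\delta_0$. We write $\hat{\mathcal D}$ for the empirical measure of $s$ independent examples.

**Lemma A.1 (Sparse vector; Dwork and Roth, 2014, Theorem 3.25).** *Let $v_1,v_2,\dots$ be statistics, each chosen from the earlier outcomes and each changing by at most $\varsigma$ when one example is replaced. Put $\sigma=2\varsigma\sqrt{32M\log(1/\delta_0)}$. Say that test $i$ fires if $v_i+\mathrm{Lap}(2\sigma)\ge\vartheta$, where $\vartheta\sim\mathrm{Lap}(\sigma)$ is redrawn after each firing. Stop at the $M$-th firing. The sequence of outcomes is $(1/2,\delta_0)$-private.*

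**Lemma A.2.** *Let $F:\mathcal Z\to[0,1]$ be a $(1/2,\delta_0)$-private function of $s$ independent examples, and let $r\ge1$ be an integer. With probability at least $1-1/r$,*

$$\mathcal D(F)\le3\hat{\mathcal D}(F)+t,\qquad t=2r\delta_0+24\log(r+1)/s.$$

*Proof.* We use the monitor argument of Bassily et al. (2016). Take $r$ independent copies $(\hat{\mathcal D}_i,F_i)$. Put $v_i=\mathcal D(F_i)-3\hat{\mathcal D}_i(F_i)$ and $v_0=0$. Draw $I\in\{0,\dots,r\}$ with probability proportional to $e^{sv_I/12}$. Since the entropy of $I$ is at most $\log(r+1)$,

$$\mathbb Ev_I\ge\mathbb E\max_iv_i-12\log(r+1)/s.$$

Given the $F_i$, this draw is $(1/2,0)$-private, so $((F_i)_i,I)$ is $(1,\delta_0)$-private. Exchanging an example $z$ of copy $i$ with a fresh example gives

$$\mathbb E[\mathbb 1_{I=i}\,\mathcal D(F_i)]\le e\,\mathbb E[\mathbb 1_{I=i}\,F_i(z)]+\delta_0.$$

Averaging over $z$ and summing over $i$ gives $\mathbb Ev_I\le r\delta_0$. Hence $\mathbb E\max_iv_i\le t/2$. If $\Pr(v_1>t)>1/r$, this expectation would be at least $(1-1/e)t$, a contradiction. ∎

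**Lemma A.3.** *For fixed $g:\mathcal Z\to[-1,2]$ and $u>0$, with probability at least $1-e^{-u}$,*

$$\mathcal D(g)\le\hat{\mathcal D}(g+g^2/2)+4u/s.$$

*Proof.* Since $\log(1-a)\ge-a-a^2$ for $a\le1/2$, we have $e^{-(g+g^2/2)/4}\le1-g/4$. The expectation of the left side is therefore at most $e^{-\mathcal D(g)/4}$. Multiply over the examples and apply Markov's inequality. ∎

**Lemma A.4 (Pinelis, 1994, Theorem 3.5).** *If a Hilbert-space martingale $(X_j)$ starts at zero and its increments are bounded in norm by constants $b_j$, then $\Pr(\max_j\|X_j\|\ge t)\le2\exp\big(-t^2/(2\sum_jb_j^2)\big)$.*

**Lemma A.5 (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).** *Let $\mathcal F$ be $[-1,1]$-valued and $0<\gamma\le1$. If $M$ members of $\mathcal F$ are pairwise more than $\gamma$ apart in the supremum norm on $s$ points, then*

$$\log M\le C\big(1+\mathrm{fat}_{\gamma/8}(\mathcal F)\big)\log^2(2s/\gamma).$$

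If $s$ points are $\gamma$-shattered, the Rademacher sum on them is at least $\gamma s$. So complexity at most $V$ implies $\mathrm{fat}_\gamma(\mathcal F)\le V/\gamma^2$.

## Appendix B: The Self-repairing Holdout

### B.1 The Mechanism

Split $S$ into $J$ folds of size $s=\lfloor N/J\rfloor$, with empirical measures $\hat{\mathcal D}_1,\dots,\hat{\mathcal D}_J$. Put

$$\tau=\frac{\alpha}{3J},\qquad\delta'=\frac\delta{4J},\qquad\delta_0=\frac{\tau\delta'}{200}.$$

Let $\bar x$ denote $x$ clipped to $[-1,2]$, and define

$$\psi(x)=\bar x+\bar x^2/2+3(x-2)_+.$$

Its derivative $\psi'(x)=1+\bar x\in[0,3]$ is 1-Lipschitz. Fold $j$ keeps a function $H_j:\mathcal Z\to\mathbb R$, initially zero, and estimates $\mathcal D(q)$ by

$$a_j(q)=\hat{\mathcal D}_j\big(\psi'(H_j)\,q\big).$$

All tests below belong to one run of Lemma A.1, with $\varsigma=6/s$ and $M=2B$. The mechanism aborts at the $M$-th firing. It handles a query $q$ as follows.

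1. **Reconcile.** For $j=1,\dots,J-1$ and $u\in\{q,-q\}$, test $a_{j+1}(u)-a_j(u)-2\tau$. If the test fires, set
$$H_j\leftarrow H_j+\tau u,\qquad H_{j+1}\leftarrow H_{j+1}-\tau u/2,$$
and restart step 1.
2. **Decide.** Test $a_1(q)$. Reject $q$ if the test fires, and pass it otherwise.

There are at most $Q=2J(T+2B)$ tests.

At the end of the run, let $\nu_0\le B$ be the number of rejections. For $1\le j<J$, let $\nu_j$ count the firings for the pair $(j,j+1)$, and put $\nu_J=0$. Then $k_j=\nu_{j-1}+\nu_j$ counts the firings that involve fold $j$, and $|H_j|\le\tau k_j$.

### B.2 Proof of Lemma 1

Put $\ell=\log(2T/\delta)$, so that $\log(Q/\delta')\le C\ell$. Condition (1) gives

$$s\ge C'\ell/\tau^2\qquad\text{and}\qquad s\ge C'\ell\sqrt{B\log(1/\delta_0)}/\tau,\tag{2}$$

where $C'$ can be made as large as we wish. Each of Steps 1–4 describes an event that fails with probability at most $\delta/4$.

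**Step 1: the noise is small.** At most $2Q$ Laplace variables are drawn. With probability at least $1-\delta/4$, all are at most $2\sigma\log(8Q/\delta)$ in absolute value, and by (2) this is at most $\tau/2$. A statistic that fires is then at least $-\tau$, and one that does not is at most $\tau$.

**Step 2: the bounded part of $H_j$.** Fix $j$. Condition on the other folds, the noise variables and the analyst's coins. For $I\subseteq[Q]$, consider the *forced run* in which a test involving fold $j$ fires exactly when its index lies in $I$. Forced runs do not depend on fold $j$. The real run equals a forced run with $|I|=k_j$.

There are at most $Q^k$ sets of size $k\ge1$. Apply Lemma A.3 to the final $\bar H_j$ of each, with failure probability $\delta'(2Q)^{-k}$. With probability at least $1-\delta'$,

$$\mathcal D(\bar H_j)\le\hat{\mathcal D}_j(\bar H_j+\bar H_j^2/2)+Ck_j\ell/s.\tag{3}$$

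This also holds when $k_j=0$, because then $H_j=0$. Take a union bound over $j$.

**Step 3: the tail of $H_j$.** The function $(H_j-2)_+/(\tau\max\{k_j,1\})$ takes values in $[0,1]$. It is computed from the test outcomes and the analyst's coins, so it is $(1/2,\delta_0)$-private in fold $j$. Apply Lemma A.2 with $r=\lceil1/\delta'\rceil$. With probability at least $1-\delta'$,

$$\mathcal D\big((H_j-2)_+\big)\le3\hat{\mathcal D}_j\big((H_j-2)_+\big)+k_j\big(\tau^2/50+C\ell/s\big).\tag{4}$$

Again take a union bound over $j$.

**Step 4: the last fold.** Consider the forced run for $j=J$ and $I=\emptyset$. Its queries are independent of fold $J$. By Hoeffding's inequality and (2), with probability at least $1-\delta/4$ they all satisfy $|\hat{\mathcal D}_J(q)-\mathcal D(q)|\le\tau$.

Assume from now on that all four events hold.

**Step 5: disagreements decay geometrically.** Every update preserves the identity $\sum_j2^jH_j=0$. Consider

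$$\Phi=\sum_{j=1}^J2^j\hat{\mathcal D}_j\big(\psi(H_j)\big),$$

which starts at zero. When a test for $(j,j+1)$ fires, Step 1 gives $a_{j+1}(u)-a_j(u)\ge\tau$. Since $\psi'$ is 1-Lipschitz and $|u|\le1$, the update changes $\Phi$ by at most

$$2^j\Big(\tau a_j(u)+\frac{\tau^2}2\Big)+2^{j+1}\Big(-\frac\tau2a_{j+1}(u)+\frac{\tau^2}8\Big)\le-\frac{2^j\tau^2}{4}.$$

With $W=\sum_{j=1}^{J-1}2^j\nu_j$, the final value therefore satisfies $\Phi\le-\tau^2W/4$.

For a lower bound, add (3) and (4), and use (2) and $H_j\le\bar H_j+(H_j-2)_+$. This gives

$$\hat{\mathcal D}_j(\psi(H_j))\ge\mathcal D(H_j)-k_j\tau^2/20.$$

Multiply by $2^j$ and sum. The population terms cancel, so

$$\Phi\ge-\frac{\tau^2}{20}\sum_{j=1}^J2^j(\nu_{j-1}+\nu_j)=-\frac{\tau^2}{20}(2\nu_0+3W).$$

Comparing the two bounds gives $5W\le2\nu_0+3W$. Hence $W\le\nu_0\le B$.

**Step 6: conclusion.** There are at most $B+B/2<M$ firings, so the mechanism does not abort. Moreover $\nu_{J-1}\le B/2^{J-1}<1$. Thus $H_J$ is always zero, and the real run is the forced run of Step 4.

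When a query reaches its decision, Step 1 gives $|a_{j+1}(q)-a_j(q)|\le3\tau$ for every $j$. Therefore

$$|a_1(q)-\mathcal D(q)|\le3(J-1)\tau+\tau.$$

The decision test adds an error of at most $\tau$. The total is less than $3J\tau=\alpha$. ∎

## Appendix C: Gradients

### C.1 Probing a Labeler

Let $\alpha\le1/16$ and $\varphi:\mathcal Z\to[-1,1]$. To *probe* the labeler $h$ with $\varphi$, submit to the mechanism of Lemma 1 the query

$$q(x,y)=\frac14\Big(\varphi(x,y)-\int\varphi(x,y')\,h(dy'\mid x)\Big)-2\alpha.$$

If it is rejected, replace $h$ by $h'(dy\mid x)\propto e^{4\alpha\varphi(x,y)}h(dy\mid x)$. The labeler starts at $h_0$, and the rejection budget is $B=\lceil\kappa/\alpha^2\rceil$. If a mechanism stops replying, we stop updating.

**Lemma C.1.** *Suppose that the mechanism holds $N'\le N$ examples and serves at most $T'$ probes, where $T'\ge B$ and*

$$N'\ge C\sqrt\kappa\,\alpha^{-2}\log^3N\,\sqrt{\log(N/\delta)}\,\log(2T'/\delta).\tag{5}$$

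*Then $B\le N^2$. With probability at least $1-\delta$, every passed probe has $(\mathcal D-\mathcal D_h)(\varphi)\le12\alpha$, and every rejected probe lowers $\mathrm{KL}(\mathcal D\|\mathcal D_h)$ by at least $8\alpha^2$.*

*Proof.* By (5), $\kappa/\alpha^2\le N^2\alpha^2$. Hence $B\le N^2$ and $J\le C\log N$, and (5) implies (1).

We have $\mathcal D(q)=\frac14(\mathcal D-\mathcal D_h)(\varphi)-2\alpha$. So a pass gives the first claim, and a rejection gives $(\mathcal D-\mathcal D_h)(\varphi)\ge4\alpha$. In that case Hoeffding's lemma shows that the divergence changes by

$$-4\alpha\mathcal D(\varphi)+\mathbb E_x\log\int e^{4\alpha\varphi(x,y)}h(dy\mid x)\le-4\alpha(\mathcal D-\mathcal D_h)(\varphi)+8\alpha^2\le-8\alpha^2.\qquad∎$$

The divergence starts at most at $\kappa$ and stays nonnegative, so on this event the budget is never reached. The same holds when several mechanisms with disjoint data update one labeler and all their events hold. For each mechanism, the others are part of the analyst.

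### C.2 Proof of Theorem 2

For a large constant $C_1$, put

$$\alpha=\frac{C_1\kappa^{1/4}\log^{3/2}N\,\log^{3/4}(NT/\delta)}{\sqrt N},\qquad A=\sqrt{2\log N},\qquad\epsilon(T,\delta)=64AL\alpha.$$

If $\alpha>1/16$, the bound exceeds $2L$ and there is nothing to prove. Otherwise let $r=\lceil5\log(2(T+N^2)/\delta)\rceil$.

To audit $w$, put $G=\nabla f(w;\cdot)/L$. An *attempt* draws $r$ independent vectors $\xi\sim N(0,I_d)$ and probes in turn with

$$\varphi_\xi(z)=\mathrm{clip}_{[-1,1]}\big(\langle\xi,G(z)\rangle/A\big).$$

After a rejection, a new attempt begins. If all $r$ probes pass, the auditor returns $h$. There are at most $T+N^2$ attempts, so (5) holds with confidence $\delta/2$.

Suppose that at the start of an attempt, $e=(\mathcal D-\mathcal D_h)(G)$ has norm greater than $64A\alpha$. For each $z$,

$$\mathbb E_\xi|\langle\xi,G(z)\rangle-A\varphi_\xi(z)|\le\int_A^\infty e^{-t^2/2}dt\le1/N\le\alpha.$$

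By Markov's inequality, $A(\mathcal D-\mathcal D_h)(\varphi_\xi)\ge\langle\xi,e\rangle-20\alpha$ with probability at least $0.9$. Also, $\langle\xi,e\rangle\ge\|e\|/2$ with probability at least $0.3$. So with probability at least $0.2$ we have $(\mathcal D-\mathcal D_h)(\varphi_\xi)>12\alpha$.

On the event of Lemma C.1, such a probe cannot pass. The probability that some attempt with $\|e\|>64A\alpha$ draws no such probe is at most $(T+N^2)\,0.8^r\le\delta/2$. ∎

### C.3 Proofs of Theorem 3 and Corollary 4

First take $\delta=1/2$. Compute $w=\mathcal T(h)$, audit $w$, and repeat until an audit leaves $h$ unchanged. This takes at most $N^2+1$ audits. By Theorem 2, with probability at least $1/2$ the final pair satisfies

$$\|\nabla R(w)-\nabla R_h(w)\|\le CL\kappa^{1/4}\log^3N/\sqrt N.$$

For general $\delta$, let $r=\lceil\log_2(2/\delta)\rceil$. If $N<6r$, the claim is trivial. Otherwise run this procedure on $r$ disjoint samples of size $\lfloor N/(2r)\rfloor$. With probability at least $1-\delta/2$, some resulting pair $(w_i,h_i)$ has gap at most $\epsilon_*/2$.

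The vector

$$\nabla f(w_i;x,y)-\int\nabla f(w_i;x,y')\,h_i(dy'\mid x)$$

has norm at most $2L$ and mean $\nabla R(w_i)-\nabla R_{h_i}(w_i)$. Average it over the unused examples, of which there are at least $N/2$. By Lemma A.4, with probability at least $1-\delta/2$ all $r$ averages are accurate to $CL\sqrt{\log(4r/\delta)/N}\le\epsilon_*/4$. Returning the pair whose average has the smallest norm proves Theorem 3.

For Corollary 4, let $\mathcal T(h)$ minimize $R_h(w)+\mu\|w\|^2/2$. At the minimizer, $\|\nabla R_h\|=\mu\|w\|\le\sqrt{2\mu\Delta}$, which is at most $\epsilon_*$ for small $\mu$. Parts (i) and (iii) follow at once. For (ii), let $\mathcal X$ be a single point and treat the whole example as the label. Then $\mathcal D_X$ is known and we may take $\kappa=p$. ∎

### C.4 Proof of Theorem 5

We may assume $\epsilon\le L$. Starting at $w=0$, we maintain an estimate $v$ of $\nabla R_h(w)$. In each iteration, audit $w$. Stop if $\|v\|\le4\epsilon$, and otherwise move to $w-(\epsilon/\beta)v/\|v\|$.

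Suppose that the audits are correct and that $\|v-\nabla R_h(w)\|\le\epsilon$ throughout. Then $\|v-\nabla R(w)\|\le2\epsilon$ after each audit. Each move lowers $R$ by at least $2\epsilon^2/\beta-\epsilon^2/(2\beta)$. So the method stops within $\beta\Delta/\epsilon^2+1\le T$ iterations, with $\|\nabla R(w)\|\le6\epsilon$.

To maintain $v$, apply the estimator of Fang et al. (2018) to

$$g(x)=\int\nabla f(w;x,y)\,h(dy\mid x).$$

A move changes $g(x)$ by at most $\epsilon$. A labeler update changes it by at most $L(e^{8\alpha}-1)\le\epsilon$. Cap the number of moves at $\beta\Delta/\epsilon^2$, so that there are at most $E=\beta\Delta/\epsilon^2+B$ changes. Here $B=\tilde O(\kappa L^2/\epsilon^2)$.

Let $k=\lceil L/\epsilon\rceil$ and $b=\lceil16\log(4(E+1)/\delta)\rceil$. At the start, and after every $k$ changes, set $v$ to the average of $g$ over $bk^2$ fresh inputs. After any other change, add to $v$ the average of $g_{\rm new}-g_{\rm old}$ over $bk$ fresh inputs.

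Between resets the error is a martingale, and its squared increment bounds sum to at most

$$\frac{4L^2}{bk^2}+\frac{4\epsilon^2}{b}\le\frac{8\epsilon^2}b.$$

By Lemma A.4 and a union bound, the error stays below $\epsilon$ with probability at least $1-\delta/2$. The number of inputs used is $O(bk(E+k))$, as claimed. ∎

## Appendix D: Local Optima

### D.1 Proof of Theorem 6

We may assume $V\le N$. Put $\ell=\log(NT|\mathcal Y|/\delta)$, $K=\lfloor\log_2N\rfloor$ and $\gamma_k=2^{-k}$. Take $h_0$ uniform, so that $\kappa\le\ell$.

**Nets.** Call $g,g'$ *$\gamma$-far* if

$$\mathcal D_X\{x:\max_y|g(x,y)-g'(x,y)|>\gamma\}>1/N.$$

Suppose that $M\ge2$ members of a submitted class $\mathcal F$ are pairwise $\gamma_k$-far, where $k\le K$. With positive probability, $\lceil2N\log M\rceil$ random inputs contain a witness for every pair. Apply Lemma A.5 to these inputs combined with all labels:

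$$\log M\le C4^kV\log^2\big(CN^2|\mathcal Y|\log M\big).$$

Solving gives $\log M\le C4^kV\ell^2$. Let $\mathcal C_k\subseteq\mathcal F$ be a maximal pairwise $\gamma_k$-far family, and let $\mathcal C_0=\{0\}$. The *probes of scale $k$* are

$$\pm\,\mathrm{clip}_{[-1,1]}\Big(\frac{g-g'}{3\gamma_k}\Big),\qquad g\in\mathcal C_k,\ g'\in\mathcal C_{k-1}.$$

**The auditor.** Put $\alpha^2=C_2V\ell^7/N$ for a large constant $C_2$, and $\alpha_k=2^k\alpha$. Split $S$ into $K$ parts. For each $k$ with $\alpha_k\le1/16$, part $k$ serves the probes of scale $k$ at accuracy $\alpha_k$ and confidence $\delta/K$.

To audit $\mathcal F$, sweep through all these probes, restarting after any rejection. Return $h$ once a whole sweep passes.

Each budget is at most $N^2$, so there are at most $KN^2\le N^3$ rejections and $T+N^3$ sweeps. The logarithm of the total number of probes of scale $k$ is thus at most $C4^kV\ell^2$. In (5), the factor $4^k$ cancels against $\alpha_k^2$. So (5) holds for every part.

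**Accuracy.** On the events of Lemma C.1, the returned labeler satisfies $|(\mathcal D-\mathcal D_h)(\varphi)|\le32\alpha_k$ for every probe of scale $k$. For the skipped scales this is trivial.

Given $g\in\mathcal F$, put $g_0=0$ and choose $g_k\in\mathcal C_k$ that is not $\gamma_k$-far from $g$. Let $\varphi_k$ be the probe formed from $g_k-g_{k-1}$, and put

$$\mathrm{rem}=g-\sum_{k=1}^K3\gamma_k\varphi_k.$$

Outside a set of inputs of mass at most $K/N$, no clipping occurs and $|\mathrm{rem}|\le\gamma_K\le2/N$. Everywhere, $|\mathrm{rem}|\le4$. Since $\mathcal D$ and $\mathcal D_h$ have the same input marginal,

$$|(\mathcal D-\mathcal D_h)(g)|\le96K\alpha+\frac{4+8K}{N}\le C\ell^5\sqrt{V/N}.\qquad∎$$

### D.2 Proof of Corollary 7

Given a training rule and a class $\mathcal F_w$ for each model, audit $\mathcal F_w$ at $w=\mathcal T(h)$. Repeat until $h$ is unchanged, which takes at most $N^3+1$ audits. At the end, $\mathcal D$ and $\mathcal D_{\hat h}$ agree on $\mathcal F_{\hat w}$ up to the error $\epsilon$ of Theorem 6.

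(i) Let $\mathcal F_w=\{f(w';\cdot):w'\in\mathcal N(w)\}$, and let $\mathcal T(h)$ minimize $R_h$ to within $\epsilon$. For $w'\in\mathcal N(\hat w)$,

$$R(\hat w)\le R_{\hat h}(\hat w)+\epsilon\le R_{\hat h}(w')+2\epsilon\le R(w')+3\epsilon.$$

(ii) Let $\mathcal F_w$ consist of $\langle v,\nabla f(w;\cdot)\rangle/L$ and $v^\top\nabla^2f(w;\cdot)v/\beta$ over unit vectors $v$. Symmetric matrices of norm at most one satisfy $\mathbb E\|\sum_{i\le s}\sigma_iM_i\|\le\sqrt{2s\log2d}$ (Tropp, 2015, Theorem 4.1.1). Hence $V\le C\log3d$.

Use the training rule of Corollary 4. Its output has $\|\nabla R_h\|\le\sqrt{2\mu\Delta}$ and $\nabla^2R_h\succeq-\mu I$. Taking $\mu$ small finishes the proof. ∎

## Appendix E: Lower Bounds

### E.1 Proof of Proposition 8

Let $\phi(w)=(w^2+1)/2$ for $|w|\le1$, and $\phi(w)=|w|$ otherwise. Put $f(w;y)=\frac L2(\phi(w)-yw)$ for $y=\pm1$. Consider the two distributions with $\mathbb Ey=\pm a$, where $a^2=\log(1/(4\delta))/(3N)\le1/4$.

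Every $w$ has $|R'(w)|\ge La/2$ under at least one of them. Their KL divergence is at most $3a^2$. By the Bretagnolle–Huber inequality, every test between them errs under one of the two with probability at least $\frac14e^{-3Na^2}=\delta$. ∎

### E.2 Proof of Theorem 9

The proof uses the fingerprinting principle that an accurate estimate must correlate with individual examples (Steinke and Ullman, 2015). Put

$$k=\lceil(10^4N)^{1/3}\rceil,\quad a=k^2,\quad\tau=k^{-3},\quad D=k^8,\quad K=2kD,\quad g=\frac1{10k}.$$

**The tree.** A node is a sequence $u=((o_i,c_i,b_i))_{i\le j}$ with $o_i\in[K]$, $c_i\in\{\pm1\}^D$ and $b_i\in\tau\mathbb Z\cap[-1,1]$. Its score is $s(u)=\sum_i(b_i-g)$. A node is terminal, and has no children, if $j=k$ or $|s(u)|>1$. For large $k$ there are at most $e^{kD}$ nodes.

**The distribution.** For each pair $(u,o)$, draw $\theta_{u,o}\in[-1,1]^D$ with independent coordinates of density proportional to $(1-\theta^2)^{a/2-1}$. A raw example is a table of vectors $\xi(u,o)\in\{\pm1\}^D$, with independent entries and means $\theta_{u,o}$. It is *live* at $u$ if

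$$|\langle c_i,\xi(u_{<i},o_i)\rangle/D-b_i|\le\tau\quad\text{for all }i\le j.$$

The input $x$ is this table with its entries erased at every node where it is not live. The label is constant.

**The loss.** The models are the nodes $u$, and the triples $(u,o,c)$ with $u$ non-terminal. If $x$ is not live at $u$, both receive reward $-3$. Otherwise their rewards are

$$s(u)\qquad\text{and}\qquad s(u)+\langle c,\xi(u,o)\rangle/D-2g,$$

respectively. The loss is $(3-\text{reward})/6\in[0,1]$.

Each neighborhood contains the model itself and the root. That of a non-terminal $u$ also contains all triples $(u,o,c)$. That of $(u,o,c)$ also contains all children $(u,(o,c,b))$. Each neighborhood's loss class lies in the convex hull of $\mathrm{poly}(k)$ bounded functions, so $V\le C\log N$.

**Local optima are terminal.** A coordinate of $\theta$ has $\mathbb E\theta^2=1/(a+1)$ and $\mathbb E\theta^4\le3/(a+1)^2$. Hölder's inequality gives $\mathbb E|\theta|\ge1/(2k)$. By Chebyshev's inequality, $\|\theta_{u,o}\|_1/D\ge3g$ with probability at least $1/2$. So with probability at least $1-e^{kD}2^{-K}$, every node has such an index $o$. Assume this.

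Consider a model whose expected reward is within $g/4$ of the best in its neighborhood. Let $\pi$ be the probability of being live at its node. The root has reward $0$, so $\pi\ge0.4$.

- A non-terminal node gains at least $0.4g$ by moving to $(u,o,\mathrm{sign}\,\theta_{u,o})$.
- A triple gains at least $0.4(g-\tau/2)-12e^{-D\tau^2/8}>g/4$ by moving to the child whose $b$ is nearest to $\langle c,\theta_{u,o}\rangle/D$.

The model is therefore a terminal node with $s(u)\ge-g/4$, and so $\sum_ib_i\ge0.09$. Put $\mu_i=\langle c_i,\theta_{u_{<i},o_i}\rangle/D$. Since $\pi\ge0.4$, Hoeffding's inequality forces

$$|\mu_i-b_i|\le2\tau\ \text{ for all }i,\qquad\text{and hence}\qquad\sum_i|\mu_i|\ge0.08.\tag{6}$$

**No learner finds such a node.** Let $u$ be the learner's output. Let $Z_i$ be the set of sampled examples that are live at $u_{<i}$. For each raw sampled example $z$, put $t_{z,i}=\langle c_i,\xi_z(u_{<i},o_i)\rangle/D$.

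The likelihood of $S$ is a product over its unerased entries. So the posterior coordinates are independent rescaled Beta variables, and the posterior mean of $\mu_i$ is

$$\hat\mu_i=\frac{\sum_{z\in Z_i}t_{z,i}}{|Z_i|+a}.$$

By Hoeffding's inequality under the posterior, $|\mu_i-\hat\mu_i|\le\tau$ for all $i$, except with probability $2ke^{-k^2/2}$.

For a fixed node, the variables $t_{z,i}-\mu_i$ are independent given $\theta$, and sub-Gaussian with variance proxy $1/D$. Thus $W=\sum_{i,z}(t_{z,i}-\mu_i)^2$ satisfies $\mathbb Ee^{DW/4}\le2^{Nk/2}$. By a union bound, $W\le8k$ at every node, except with probability $2^{Nk/2}e^{-kD}$.

Assume these events and (6). Each $z\in Z_{i+1}$ has $|t_{z,i}-\mu_i|\le3\tau$. Hence

$$a|\mu_i|\le\Big|\sum_{z\in Z_i}(t_{z,i}-\mu_i)\Big|+(N+a)\tau\le\sum_{z\in Z_i\setminus Z_{i+1}}|t_{z,i}-\mu_i|+(4N+a)\tau.$$

Each example leaves the sets $Z_i$ at most once. Summing over $i$ and applying Cauchy–Schwarz gives, for large $k$,

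$$\sum_i|\mu_i|\le\frac{\sqrt{8Nk}}{k^2}+\frac5k<0.04.$$

This contradicts (6). The learner's success probability, averaged over $\theta$, therefore tends to zero. So for some fixed $\theta$, with probability at least $1/2$ a neighbor improves the risk by $g/24\ge cN^{-1/3}$. ∎

## Appendix F: Local Model

*Proof of Theorem 10.* There are at most $K$ audits. Put $\epsilon=\epsilon(K,\delta/2)\ge5L/\sqrt N$, and let $\bar w^t$ be the average model.

**Consensus.** Unrolling the update gives

$$\max_i\|w^t(i)-\bar w^t\|\le\eta\Gamma L\sqrt m\le\omega:=\frac L{\beta\sqrt N}.$$

Between audits the average moves by at most $\eta L(\nu-1)\le\omega$. So the most recently audited model $u$ satisfies $\|\bar w^t-u\|\le2\omega$ and $\|w^t(i)-u\|\le3\omega$.

**Bias.** Both $R$ and $R_h$ are $\beta$-smooth. On the event of Theorem 2,

$$\|\nabla R_h(w^t(i))-\nabla R(\bar w^t)\|\le\epsilon+5\beta\omega\le2\epsilon.$$

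Hence

$$\bar w^{t+1}=\bar w^t-\eta\big(\nabla R(\bar w^t)+b^t+\zeta^t\big),$$

where $\|b^t\|\le2\epsilon$ on that event, and $\zeta^t$ is a martingale difference with $\|\zeta^t\|\le2L$.

**Descent.** Each step of the average has length at most $\eta L$. By smoothness,

$$R(\bar w^{t+1})\le R(\bar w^t)-\frac\eta2\|\nabla R(\bar w^t)\|^2+2\eta\epsilon^2-\eta\langle\nabla R(\bar w^t),\zeta^t\rangle+\frac{\beta\eta^2L^2}2.$$

Sum over $t$ and apply Azuma's inequality with failure probability $\delta/2$:

$$\frac1T\sum_t\|\nabla R(\bar w^t)\|^2\le4\epsilon^2+\frac{2\Delta}{\eta T}+\beta\eta L^2+4L^2\sqrt{\frac{2\log(2/\delta)}T}\le4\epsilon^2+\frac{9L^2}N\le5\epsilon^2.$$

Finally, $\|\nabla R(w^t(i))\|\le\|\nabla R(\bar w^t)\|+\epsilon/5$ for all $i$ and $t$, and $\sqrt5+1/5<3$. ∎
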